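# Score-Based Generative Models Distort Frequencies by a Log Log Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based generative model (SGM) with a bounded score error samples from a measure equivalent to the data measure, so only the relative frequencies of its samples can be wrong. We determine how wrong they can be. Suppose that the error is at most $\varepsilon$ and the data have diameter $D$. Then an event of small probability $p$ is reweighted by at most a constant times $(\log 1/p)^{\varepsilon D}$, in any dimension, whereas the Girsanov theorem allows a factor $\exp(c\sqrt{\log 1/p})$. We find the optimal constant and show that a constant error vector attains it. For every compactly supported data measure $\mu$ and every point $x$ of its support, the worst-case log density ratio at $x$ is, to leading order, $\varepsilon\int_0^D\log_+\log(1/\mu(B(x,r)))\,dr$. This gives a necessary and sufficient condition for all frequencies to be correct up to a constant factor. For critically damped Langevin dynamics the outer logarithm turns into a cube root.

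## 1 Introduction

Let $\mu$ be a probability measure on $\mathbb R^d$ whose support $\mathcal M$ is compact and has diameter at most $D>0$. It may be the data generating distribution or the empirical measure of a training set. We first take Brownian motion as the forward SDE. Its marginals are $p_t=\mu*\varphi_t$, where $\varphi_t$ is the density of $\mathcal N(0,tI_d)$. An SGM whose score approximation has error $v$ runs the *reverse SDE*

$$
dY_\tau=\big(\nabla\log p_t(Y_\tau)+v(Y_\tau,t)\big)\,d\tau+dW_\tau,\qquad t=T-\tau,\qquad Y_0\sim p_T. \tag{1}
$$

We write $\nu$ for the law of the sample $Y_T$.

Pidstrigach (2022) showed that $\nu$ and $\mu$ are equivalent when $v$ is bounded. The whole effect of the error is then contained in the density

$$h=\frac{d\nu}{d\mu},$$

which we call the *distortion*. That paper also shows the distortion at work. When a constant vector is added to the empirical score of CIFAR-10, the model still returns training images, but it favours the white ones. Equivalence puts no limit on such a preference. We therefore ask: **by what factor can a bounded error over- or under-represent a part of the data, and for which data does this factor stay bounded?**

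The Girsanov weight $Z$ gives a first answer. If $|v|\le\varepsilon$, then $\mathbb E Z^q\le\exp(q(q-1)\varepsilon^2T/2)$ for $q\ge1$, and Hölder's inequality yields

$$
\log\frac{\nu(A)}{\mu(A)}\le\varepsilon\sqrt{2T\log\frac1{\mu(A)}}. \tag{2}
$$

For a constant error $Z$ is log-normal, and (2) is asymptotically attained by events on path space. The law of $Z$ alone can therefore give nothing better.

Most later works measure other quantities. Chen et al. (2023) and De Bortoli (2022) bound total variation and Wasserstein distances. Khelifa et al. (2026) sharpen the Girsanov bound by discarding the solenoidal part of the error. Giapitzakis et al. (2026) go beyond path space and bound the additive error of individual test statistics. These works allow weaker hypotheses on the error than ours, but their conclusions do not give the frequency of a rare event up to a controlled factor.

A second line of work shows that the support survives much larger errors (Li et al., 2025; Alieva et al., 2026). Closest to our question, Liao (2026) proves that every training example keeps a positive probability, even under singular errors. That work leaves aside the size of these probabilities and their dependence on the number of examples.

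**Main result.** *Let $|v|\le\varepsilon$. As $p\to0$, an event of probability $p$ is reweighted by at most the factor*
$$(1+o(1))\Big(\frac{eT\log(1/p)}{D^2}\Big)^{\varepsilon D}$$
*in either direction, and this is optimal. For each $\mu$ and each $x\in\mathcal M$, the worst-case value of $|\log h(x)|$ is $\varepsilon\Lambda_0(x)+O(\log(2+\Lambda_0(x)))$, where*
$$\Lambda_0(x)=\int_0^D\log_+\log\frac1{\mu(B(x,r))}\,dr .$$
*Every bounded error has bounded distortion if and only if $\sup_{x\in\mathcal M}\Lambda_0(x)<\infty$.*

No regularity of $\mathcal M$ or $\mu$ is assumed. For an empirical measure, the results say how evenly an SGM memorizes. They also separate the three forward SDEs treated by Pidstrigach (2022), which behave alike as far as equivalence is concerned.

**Corollary 1.** *Fix $d,D,T,\varepsilon$. Let $\mu$ be uniform on $N$ distinct points $x_1,\dots,x_N$ with diameter at most $D$, and let $|v|\le\varepsilon$. As $N\to\infty$, the supremum of $|\log(N\nu(\{x_i\}))|$ over training sets, errors and indices $i$ is as follows.*

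| Forward SDE | Worst case |
|---|---|
| Brownian motion | $\varepsilon D\log(eT\log N/D^2)+o(1)$ |
| Ornstein–Uhlenbeck process | $\Theta(\log\log N)$ |
| Critically damped Langevin dynamics | $\Theta((\log N)^{1/3})$ |

The Girsanov argument gives $O(\sqrt{\log N})$ in all three cases.

Section 2 reduces the other forward SDEs to Brownian motion, and Section 3 states the theorems. Section 4 links the distortion to the explosion of the drift. Section 5 treats an inexact initial condition. The proofs are in the appendix.

## 2 The three forward SDEs

To cover all three SDEs, we let the error in (1) grow at small noise levels.

**Assumption 1.** *The error $v$ is measurable and $|v(y,t)|\le\varepsilon t^{-\gamma}$, where $\varepsilon>0$ and $0\le\gamma<1/2$.*

We call such errors *admissible*. Bounded errors are the case $\gamma=0$. Novikov's condition holds for all admissible errors, so $\nu$ is equivalent to $\mu$. We set

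$$\alpha=1-2\gamma,\qquad \omega=T^{\alpha/2}/\alpha,$$

so that $\int_0^Tt^{-2\gamma}dt\le\omega^2$ and $\int_0^Tt^{-\gamma-1/2}dt=2\omega$.

**Brownian motion.** This is the model (1). All statements refer to it unless another SDE is named.

**Ornstein–Uhlenbeck process (OU).** The forward SDE is $dX_t=-\frac12X_t\,dt+dW_t$.

**Critically damped Langevin dynamics (CLD).** Following Dockhorn et al. (2022), the forward SDE is $dX_t=V_t\,dt$, $dV_t=-(X_t+2V_t)\,dt+2\,dW_t$. We take $V_0\sim\mathcal N(0,I_d)$ independent of $X_0$. The error $v$ is made in the velocity component of the score, and the sample is the final position.

In each case the reverse SDE starts from the exact marginal at time $T$.

**Lemma 1.** *Put $\gamma=0$ for OU and $\gamma=1/3$ for CLD. There are $T'$ and $C$, depending only on $T$, with the following property. Let $\mathcal B(\varepsilon)$ be the set of sample laws of (1) with horizon $T'$ and $|v|\le\varepsilon t^{-\gamma}$. Then the set of sample laws of the OU or CLD model with errors bounded by $\varepsilon$ contains $\mathcal B(\varepsilon/C)$ and is contained in $\mathcal B(C\varepsilon)$.*

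## 3 Effects of the drift error

### 3.1 Distortion of an event

The first theorem uses nothing about the data except the diameter.

**Theorem 1.** *Let $|v|\le\varepsilon$.*

*(i) Let $A$ be a Borel set with $\mu(A)=e^{-L}$, where $\max(\varepsilon D,D^2/T)<L<\infty$. Then*
$$
\Big|\log\frac{\nu(A)}{\mu(A)}\Big|\le\varepsilon D\Big[1+\Big(1+\frac{\varepsilon D}{L}\Big)\Big(\log\frac{TL}{D^2}+\frac{D^2}{2TL}\Big)\Big]
=\varepsilon D\log\frac{eTL}{D^2}+O\Big(\frac{\log L}L\Big).
$$

*(ii) There are sets of $N$ distinct points in $[0,D]$, containing $0$, such that for the uniform measure on them and the constant errors $v\equiv\mp\varepsilon$,*
$$\nu(\{0\})=\frac{1+o(1)}{N}\Big(\frac{eT\log N}{D^2}\Big)^{\pm\varepsilon D}\qquad(N\to\infty).$$

The example embeds in every $\mathbb R^d$, since the remaining coordinates decouple.

Applying (i) to $\{h>\lambda\}$ and $\{h<1/\lambda\}$ shows that, as $\lambda\to\infty$,

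$$\mu\big(h\notin[1/\lambda,\lambda]\big)\le\exp\Big(-(1-o(1))\frac{D^2}{eT}\lambda^{1/(\varepsilon D)}\Big).$$

So the heavy tails of the Girsanov weight do not reach the samples. For $\varepsilon D\le1/2$ the distortion is even sub-Gaussian.

### 3.2 Distortion at a point

We now fix $\mu$ and ask for the worst case at a given $x\in\mathcal M$. Define

$$
f_t(y)=-\log\int e^{-|y-z|^2/2t}\mu(dz),\qquad \rho_t(y)=\sqrt{2tf_t(y)},\qquad J(x)=\int_0^T\rho_t(x)\,\frac{dt}{t^{1+\gamma}} .
$$

The function $\rho_t$ is a smoothed distance to the data, and $\rho_t\le D$ on $\mathcal M$.

We call an error *cut off* if it vanishes for $t<\delta$, for some $\delta>0$. Its distortion has a unique continuous version on $\mathcal M$ (Lemma 3 below). We can therefore define

$$\Gamma_\pm(x)=\sup\{\pm\log h(x):\ v\text{ admissible and cut off}\}.$$

Finally, let $t_0=\min(T,D^2/d)$ and

$$C_0=\frac{16D}{\alpha t_0^{\gamma}}+D\int_{t_0}^T\frac{dt}{t^{1+\gamma}}.$$

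**Theorem 2.** *For every $x\in\mathcal M$ and both signs,*
$$
\alpha\varepsilon J(x)-\varepsilon C_0-84\,\varepsilon^2\omega^2\ \le\ \Gamma_\pm(x)\ \le\ \varepsilon J(x)+12\,\varepsilon^2\omega^2 .
$$
*Moreover, every admissible error, cut off or not, satisfies $|\log h|\le\varepsilon J+12\varepsilon^2\omega^2$ $\mu$-almost everywhere.*

The value $J(x)=\infty$ is allowed. For bounded errors we have $\alpha=1$, $\omega^2=T$ and $C_0=D(16+\log_+(dT/D^2))$. The theorem then identifies the worst case as $\varepsilon J(x)$, up to an additive constant that is uniform in $\mu$ and $x$. The upper bound does not involve the dimension.

The quantity $J$ can be read off from the masses of closed balls. Put

$$
H_x(r)=\log\frac1{\mu(B(x,r))},\qquad
\Lambda_0(x)=\int_0^D\log_+H_x(r)\,dr,\qquad
\Lambda_\gamma(x)=\int_0^D\Big(\frac{H_x(r)}{r^2}\Big)^{\gamma}dr\quad(\gamma>0).
$$

**Lemma 2.** *There is $C=C(D,T,\gamma)$ such that $C^{-1}\Lambda_\gamma-C\le J\le C\Lambda_\gamma+C$ on $\mathcal M$. For $\gamma=0$,*
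$$\Lambda_0-C\le J\le\Lambda_0+C\log(2+\Lambda_0).$$

This leads to a dichotomy.

**Theorem 3.** *Fix $\gamma\in[0,1/2)$ and $\varepsilon>0$.*

*(i) If $\sup_{\mathcal M}\Lambda_\gamma<\infty$, there is $K$ such that $K^{-1}\mu\le\nu\le K\mu$ for all admissible errors. The constant depends only on $\sup_{\mathcal M}\Lambda_\gamma$, $D$, $T$, $\gamma$ and $\varepsilon$.*

*(ii) If $\sup_{\mathcal M}\Lambda_\gamma=\infty$, there is a single admissible error, smooth in $y$, with $\operatorname{ess\,sup}h=\infty$ and $\operatorname{ess\,inf}h=0$.*

By Lemma 1, the criterion for bounded errors is $\sup\Lambda_0<\infty$ for Brownian motion and OU, and $\sup\Lambda_{1/3}<\infty$ for CLD.

Suppose that $\mu(B(x,r))\ge c(r/D)^k$ for $x\in\mathcal M$ and $r\le D$. This holds for a density bounded below on a compact $k$-dimensional submanifold. Jensen's inequality gives $\Lambda_0\le D\log(1+k+\log(1/c))$. On such data a bounded error preserves the probability of every event, however rare, up to one factor that does not depend on the ambient dimension.

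**Example.** On $[0,1]$ let $\mu([0,r])=\exp(e-e^{r^{-\theta}})$. For $0<\theta<1$, all bounded errors have bounded distortion. For $\theta=1$, every constant error $v\equiv-\varepsilon$ gives $\nu([0,r])/\mu([0,r])\to\infty$ as $r\to0$.

Integrals of this log log form occur in Levinson's theorem on analytic functions (Levinson, 1940) and in the majorizing measure condition for $1$-stable processes (Ledoux and Talagrand, 1991, Chapter 12). We use neither result.

## 4 Distortion and the drift explosion

We index paths by their noise level, $X_t=Y_{T-t}$, so that the sample is $X_0$. Itô calculus and martingales always refer to increasing $\tau=T-t$. The posterior density with respect to $\mu$ and the posterior mean are

$$\ell_t(x,y)=\frac{\varphi_t(y-x)}{p_t(y)},\qquad m_t(y)=\int z\,\ell_t(z,y)\,\mu(dz).$$

For a fixed $x\in\mathcal M$ let

$$u_t(y)=\nabla_y\log\ell_t(x,y)=\frac{x-m_t(y)}{t},\qquad\text{so that}\quad |u_t|\le D/t .$$

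Let $Q$ be the path law of (1). Let $Q^x$ be the path law of the SGM for the point mass at $x$, run with the same error:

$$dY_\tau=\Big(\frac{x-Y_\tau}{t}+v(Y_\tau,t)\Big)d\tau+dW_\tau,\qquad Y_0\sim\mathcal N(x,TI_d).$$

We write $P$ and $P^x$ for these laws when $v=0$.

**Lemma 3.** *If $v$ is admissible and vanishes for $t<\delta$, then $h$ has a continuous version on $\mathcal M$, given by*
$$h(x)=\mathbb E_{Q^x}\exp\Big(\int_\delta^Tv(X_t,t)\cdot u_t(X_t)\,dt\Big). \tag{3}$$

The exponent is at most $\varepsilon S_\delta$ in absolute value, where

$$S_\delta=\int_\delta^Tt^{-\gamma}|u_t(X_t)|\,dt .$$

Our main estimate controls $S_\delta$ from both sides. Write $J_\delta(x)=\int_\delta^T\rho_t(x)t^{-1-\gamma}dt$.

**Lemma 4.** *For every admissible $v$, $x\in\mathcal M$, $0<\delta<t_0$ and $\lambda>0$,*
$$\log\mathbb E_{Q^x}e^{\lambda S_\delta}\le\lambda J(x)+4\lambda\omega^2(\varepsilon+2\lambda), \tag{4}$$
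$$\log\mathbb E_{Q^x}e^{-\lambda S_\delta}\le-\lambda\big(\alpha J_\delta(x)-C_0\big)+12\lambda\omega^2(\varepsilon+6\lambda). \tag{5}$$

To interpret this, take $v=0$ and $\gamma=0$, and let $\varepsilon,\lambda,\delta\to0$. We obtain $J(x)-C_0\le\mathbb E_{P^x}S_0\le J(x)$. Since $\nabla\log p_t(y)=(x-y)/t-u_t(y)$, the expected length of the drift,

$$\mathbb E\Big[\int_0^T|\nabla\log p_t(X_t)|\,dt\ \Big|\ X_0=x\Big],$$

is within $C_0+2\sqrt{dT}$ of $J(x)$. The fragile points are thus those which the exact reverse SDE reaches only by means of a large total drift.

## 5 Replacing $p_T$ by $\mu_{\text{prior}}$

So far the error in the drift was the only one. The results persist when (1) is started from a measure $\mu_{\text{prior}}\neq p_T$.

**Lemma 5.** *(i) If $\mu_{\text{prior}}$ has a density, Theorem 1(i) holds with $\mu(A)$ replaced by $\mu'(A)$. Here $\mu'$ is the sample law for the same prior and $v=0$.*

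*(ii) If $\mu_{\text{prior}}$ is a nondegenerate Gaussian, Theorems 2 and 3 hold for $h=d\nu/d\mu$. The additive constants and $K$ then also depend on $\mu_{\text{prior}}$ and $\mathcal M$.*

## 6 Broader impact

Theorem 1 limits how far a uniformly accurate score can suppress a rare subpopulation or single out a training example. A small mean squared training loss does not imply uniform accuracy, so the theorem is not a guarantee for an arbitrary trained network.

## 7 Conclusion

We have made the equivalence of the sample and data measures quantitative. For bounded errors the worst-case distortion of rare events is known with its exact asymptotic constant. The worst-case log distortion at a point is known up to an additive constant, for every compactly supported measure.

The analysis is in continuous time, and for $\gamma>0$ the leading terms in Theorem 2 differ by the factor $1-2\gamma$. The comparison of forward SDEs is made at equal error size and does not say which score is easier to learn.

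## References

- A. Alieva, G. Iyer, A. Novikov and L. Ryzhik. Support recovery of diffusion models under the manifold hypothesis. arXiv:2611.18738, 2026.
- G. Brunick and S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Ann. Appl. Probab.* 23, 2013.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. *ICLR*, 2023.
- V. De Bortoli. Convergence of denoising diffusion models under the manifold hypothesis. *TMLR*, 2022.
- T. Dockhorn, A. Vahdat and K. Kreis. Score-based generative modeling with critically-damped Langevin diffusion. *ICLR*, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
- H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.
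- S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.* 28, 2000.
- G. Giapitzakis, A. Moitra, A. Risteski and D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617, 2026.
- R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.* 1, 1993.
- G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 1952.
- N. B. Khelifa, R. E. Turner and R. Venkataramanan. Diffusion models observe only gradients: a geometric perspective on score matching errors. arXiv:2606.06179, 2026.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.
- N. Levinson. *Gap and Density Theorems*. American Mathematical Society, 1940.
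- X. Li, Z. Shen, Y.-P. Hsieh and N. He. When scores learn geometry: rate separations under the manifold hypothesis. arXiv:2509.24912, 2025.
- Z. Liao. Terminal localization of empirical reverse diffusions under singular score errors. arXiv:2610.40374, 2026.
- J. Pidstrigach. Score-based generative models detect manifolds. *NeurIPS*, 2022. arXiv:2206.01018.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.
- F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109, 1997.

## Appendix A: Stochastic prerequisites

**A.1 Change of measure.** Under $P$ and $P^x$, the process $(X_t)$ is a Brownian motion started from $\mu$ and from $x$, respectively. For $t\ge\delta$ the score is Lipschitz and an admissible error is bounded, so (1) has a unique weak solution. Since $\int_0^T|v|^2dt\le\varepsilon^2\omega^2$, the Girsanov theorem gives $Q\sim P$ and $Q^x\sim P^x$ on the whole interval, with densities that have all moments.

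Suppose that two admissible errors agree for $t\ge\delta$. By Pinsker's inequality their sample laws satisfy

$$\mathrm{TV}(\nu,\nu')\le\varepsilon\sqrt{\delta^\alpha/\alpha}. \tag{6}$$

We write $\nu^\delta$ and $h^\delta$ for the sample law and distortion of $v1_{\{t\ge\delta\}}$. By (6), $h^\delta\to h$ in $L^1(\mu)$.

**A.2 Entropy and drift** (Föllmer, 1985; Léonard, 2012). Let $\mathsf Q$ be the law, on a compact time interval, of an SDE with unit diffusion matrix and a drift of at most linear growth. Suppose that $KL(R|\mathsf Q)<\infty$. Then under $R$ the coordinate process solves the same SDE with an additional adapted drift $b$, and

$$KL(R|\mathsf Q)=K_0+\tfrac12\mathbb E_R\int|b|^2\,d\tau,$$

where $K_0$ is the divergence between the initial laws.

**A.3 Transport** (Talagrand, 1996). Every probability measure $q$ satisfies $W_2(q,\mathcal N(x,tI_d))^2\le2t\,KL(q|\mathcal N(x,tI_d))$.

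**A.4 Markovian projection** (Brunick and Shreve, 2013, Corollary 3.7). Let $dY=b_\tau d\tau+dW$ with $b$ adapted and $\mathbb E\int|b|\,d\tau<\infty$. Then the SDE with drift $\mathbb E[b_\tau|Y_\tau=y]$ has a weak solution with the same one-time marginals as $Y$.

## Appendix B: The forward densities

Both $p_t$ and $\ell_t(x,\cdot)p_t$ solve the heat equation. Hence

$$\big(-\partial_t+\tfrac12\Delta+\nabla\log p_t\cdot\nabla\big)\ell_t(x,\cdot)=0. \tag{7}$$

This says that the posterior is a martingale under $P$, which is the basic fact of stochastic localization (Eldan, 2013). Substituting $p_t=(2\pi t)^{-d/2}e^{-f_t}$ into the heat equation gives

$$\partial_tf_t=\tfrac12\Delta f_t-\tfrac12|\nabla f_t|^2-\frac d{2t}. \tag{8}$$

We have $\nabla f_t(y)=(y-m_t(y))/t$. The divergence of the posterior from $\mu$ is nonnegative and equals $f_t(y)-\int\frac{|y-z|^2}{2t}\ell_t(z,y)\mu(dz)$. Jensen's inequality therefore gives the following form of the gradient estimate of Hamilton (1993):

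$$t|\nabla f_t|^2\le2f_t. \tag{9}$$

Finally,

$$\log\ell_t(x,y)=-\log\int\exp\Big(\frac{(y-x)\cdot(z-x)}t-\frac{|z-x|^2}{2t}\Big)\mu(dz)$$

is concave in $y$. Its tangent at $y=x$ gives, for $x\in\mathcal M$,

$$\log\ell_t(x,y)\le f_t(x)+\nabla f_t(x)\cdot(y-x)\le\frac{D^2}{2t}+\frac{D|y-x|}t. \tag{10}$$

## Appendix C: Proofs

### C.1 Proofs of the theorems

These proofs use Lemmas 1–4, which are proved independently in C.2.

#### Theorem 1

*Proof of (i).* Let $\pi(y,t)=\int_A\ell_t(z,y)\mu(dz)\in(0,1]$ and $w=\nabla\log\pi$. Then $w=(m^A_t-m_t)/t$, where $m_t^A$ is the posterior mean conditioned on $A$. Both means lie in the convex hull of $\mathcal M$, so $|w|\le D/t$.

Write $\pi_t=\pi(X_t,t)$. Since $\pi_t=P(X_0\in A\mid X_s,\ s\ge t)$, we have $\pi_t\to1_A(X_0)$ as $t\to0$, almost surely under $P$ and hence under $Q$. Also $\mathbb E_Q\pi_T=\mu(A)$. By (7) and Itô's formula, under $Q$,

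$$d\pi^\theta=\theta\pi^\theta\Big(v\cdot w+\frac{\theta-1}2|w|^2\Big)d\tau+\theta\pi^\theta w\cdot dW. \tag{11}$$

Choose $\eta=\varepsilon D/L\in(0,1)$ and put

$$
k(t)=\max_{0\le r\le D/t}\Big(\varepsilon r-\frac\eta2r^2\Big)=
\begin{cases}\varepsilon^2/(2\eta),&t\le D^2/L,\\ \varepsilon D/t-\eta D^2/(2t^2),&t>D^2/L.\end{cases}
$$

Since $D^2/L<T$, integration gives

$$G:=\int_0^Tk(t)\,dt=\varepsilon D\Big(\log\frac{TL}{D^2}+\frac{D^2}{2TL}\Big).$$

By (11), $\pi_t^{\theta}\exp(-\theta\int_t^Tk)$ is a bounded supermartingale for $\theta=1-\eta$. Likewise $\pi_t^{\theta}\exp(\theta\int_t^Tk)$ is a bounded submartingale for $\theta=1+\eta$. We let $t\to0$ and apply Jensen's inequality to $\mathbb E\pi_T^\theta$. This yields

$$\big(e^{-G}\mu(A)\big)^{1+\eta}\le\nu(A)\le\big(e^{G}\mu(A)\big)^{1-\eta}.$$

Thus $|\log(\nu(A)/\mu(A))|\le\eta L+(1+\eta)G$, which is the claim.

*Proof of (ii).* Fix $n$, put $L=\log N$, and first allow repeated points. Place $N_j$ points at $jD/n$, where $N_j=\lfloor N^{j/n}\rfloor$ for $0\le j<n$ and $N_n=N-\sum_{j<n}N_j$. Then $N_0=1$, and $\frac12N^{j/n}\le N_j\le N^{j/n}$ for all $j$ once $N$ is large.

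Take $x=0$. Here $u_t=-m_t/t\le0$, so $v\cdot u_t=\pm\varepsilon|u_t|$ for $v\equiv\mp\varepsilon$. As $0$ is an atom, $h^\delta(0)\to h(0)$, and (3) gives

$$h(0)=\mathbb E_{Q^0}e^{\pm\varepsilon S},\qquad S=\int_0^Tm_t(X_t)\frac{dt}t .$$

The law $Q^0$ does not depend on the training set, and its paths are continuous with $X_0=0$. We claim that along every such path

$$\liminf_{N\to\infty}\Big(S-D\log\frac{TL}{D^2}\Big)\ge Dc_n,\qquad c_n=\frac1n\sum_{j=1}^n\log\frac n{j-1/2}. \tag{12}$$

Substitute $t=\theta D^2/L$, so that $S=\int_0^{TL/D^2}m_t(X_t)\,d\theta/\theta$. Up to a factor in $[\frac12,1]$, the unnormalized posterior weight of the grid point $\sigma D$ is

$$\exp\Big(L\Big[(1+\zeta)\sigma-\frac{\sigma^2}{2\theta}\Big]\Big),\qquad\zeta=\frac{DX_t}{Lt}=\frac{X_t}{\theta D}.$$

For every $\theta_0>0$ we have $\zeta\to0$ uniformly in $\theta\ge\theta_0$. To see this, use the second expression when $t$ is small and the first when $t$ is bounded below.

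For almost every fixed $\theta$, the posterior therefore concentrates at the grid value $\sigma$ nearest to $\theta$. Hence $m_t(X_t)\to\frac Dn\sum_{j=1}^n1\{\theta>(j-\frac12)/n\}$. By Fatou's lemma, the range $\theta<2$ contributes at least $D\log2+Dc_n-o(1)$ to $S$.

For $\theta\ge2$ and large $N$, the bracket has slope at least $1/4$ in $\sigma\in[0,1]$. Hence $m_t(X_t)\ge D(1-2ne^{-L/(4n)})$, and this range contributes at least $D\log(TL/(2D^2))-o(1)$. This proves (12).

For the upper sign, Fatou's lemma now gives

$$\liminf_N\ h(0)\,(TL/D^2)^{-\varepsilon D}\ge e^{\varepsilon Dc_n}.$$

For the lower sign we need uniform integrability. For $r<D$ we have $H_0(r)\ge L/n-\log n$, so Lemma 2 gives $J(0)\ge D\log L-O(1)$. By (5) with $\lambda=2\varepsilon$ and $\delta\to0$, the variables $L^{\varepsilon D}e^{-\varepsilon S}$ are bounded in $L^2(Q^0)$. Together with (12) this gives

$$\limsup_N\ h(0)\,(TL/D^2)^{\varepsilon D}\le e^{-\varepsilon Dc_n}.$$

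For fixed $N$, Fatou's lemma shows that $S$ is lower semicontinuous in the positions of the points. So $\mathbb Ee^{\varepsilon S}$ is lower semicontinuous and $\mathbb Ee^{-\varepsilon S}$ is upper semicontinuous. We may therefore move the repeated points slightly apart within $(0,D]$ and keep both estimates.

Finally $c_n\to\int_0^1\log(1/\sigma)\,d\sigma=1$. Letting $n$ grow slowly enough with $N$ and using (i) for the opposite inequalities completes the proof. ∎

Part (i) follows a power of a martingale, as in the proof of the Harnack inequality of Wang (1997). The gain over (2) comes from the constraint $|w|\le D/t$. An event of probability $e^{-L}$ cannot be decided before the noise level is about $D^2/L$. Until then, each halving of $t$ lets the error shift its log probability by at most $\varepsilon D\log 2$.

#### Theorem 2

*Proof.* Let $v$ be admissible and vanish for $t<\delta$, where we may assume $\delta<t_0$. By (3) and Jensen's inequality,

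$$\big(\mathbb E_{Q^x}e^{\varepsilon S_\delta}\big)^{-1}\le\mathbb E_{Q^x}e^{-\varepsilon S_\delta}\le h(x)\le\mathbb E_{Q^x}e^{\varepsilon S_\delta}.$$

The upper bound is now (4) with $\lambda=\varepsilon$. For a general admissible error, apply this to $h^\delta$ and pass to a subsequence that converges almost everywhere.

For the lower bound choose

$$v(y,t)=\pm\varepsilon t^{-\gamma}\frac{u_t(y)}{\sqrt{|u_t(y)|^2+\delta^2}}\,1_{\{t\ge\delta\}}. \tag{13}$$

This error is admissible and $\pm v\cdot u_t\ge\varepsilon t^{-\gamma}(|u_t|-\delta)$. By (3), and Jensen's inequality in the case of the upper sign,

$$\pm\log h(x)\ge-\log\mathbb E_{Q^x}e^{-\varepsilon S_\delta}-\varepsilon\delta\int_0^Tt^{-\gamma}dt .$$

Apply (5) with $\lambda=\varepsilon$ and let $\delta\to0$. ∎

#### Theorem 3

*Proof.* Part (i) follows from Theorem 2 and Lemma 2.

In (ii), Lemma 2 gives $\sup_{\mathcal M}J=\infty$. We construct admissible errors $v_n$ and levels $s_n\downarrow0$ with $v_n=0$ for $t<s_n$, starting from $v_0=0$ and $s_0=T$.

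Given $v_{n-1}$, take $x\in\mathcal M$ and $\delta<\min(s_{n-1},t_0)$. Let $v_n$ equal $v_{n-1}$ for $t\ge s_{n-1}$, and let it equal (13) with sign $(-1)^n$ for $t<s_{n-1}$. Since $|u_t|\le D/t$,

$$(-1)^n\int_\delta^Tv_n\cdot u_t\,dt\ge\varepsilon S_\delta-C_n,$$

where $C_n$ depends on $s_{n-1}$ but not on $x$ or $\delta$. We can choose $x$ and $\delta$ to make $J_\delta(x)$ as large as we like. By (3) and (5), we can thus arrange that the distortion $h_n$ of $v_n$ satisfies $(-1)^n\log h_n(x)>n$.

Since $h_n$ is continuous, some ball $A_n$ around $x$ satisfies

$$(-1)^n\log\frac{\nu(A_n)}{\mu(A_n)}>n \tag{14}$$

for the sample law of $v_n$. By (6) there is $s_n<\min(\delta,1/n)$ such that (14) holds for every admissible error that agrees with $v_n$ on $\{t\ge s_n\}$.

Let $v$ be the error that agrees with $v_n$ on $\{t\ge s_n\}$ for every $n$. It is admissible, smooth in $y$, and satisfies (14) for all $n$. ∎

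#### Corollary 1 and the example

*Proof of Corollary 1.* The first row is Theorem 1. For the other two, note that $H_{x_i}(r)\le\log N$ always. Equality holds for $r\le D/2$ if $x_i$ is at distance greater than $D/2$ from all other points. So the largest possible value of $\Lambda_0$ has order $\log\log N$, and that of $\Lambda_{1/3}$ has order $(\log N)^{1/3}$. Apply Lemma 1, Lemma 2 and Theorem 2. ∎

*Proof for the example.* A ball of radius $r\le1$ centred in $[0,1]$ contains a subinterval of $[r/2,1]$ of length $r/2$. There the density is at least $\theta\exp(-e^{(2/r)^\theta})$. Hence $\log_+H_x(r)\le Cr^{-\theta}$ uniformly in $x$, and Theorem 3(i) applies when $\theta<1$.

For $\theta=1$ we have $\Lambda_0(0)=\infty$. With $x=0$ and $v\equiv-\varepsilon$, equations (3) and (5) give $h^\delta(0)=\mathbb E_{Q^0}e^{\varepsilon S_\delta}\to\infty$. For $A=[0,r]$ we have $w\le0$ in (11), so $\pi_t$ is a submartingale and $\nu(A)\ge\mathbb E_Q\pi_\delta=\nu^\delta(A)$. Therefore $\liminf_{r\to0}\nu(A)/\mu(A)\ge h^\delta(0)$ for every $\delta$. ∎

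### C.2 Proofs of the lemmas

#### Lemma 1

*Proof.* For OU put $\xi=e^{t/2}X_t$ and $s(t)=e^t-1$. The reverse SDE becomes

$$d\xi=e^t\big(\nabla\log p_{s}(\xi)+e^{-t/2}v\big)d\tau+e^{t/2}dW.$$

After a change of time this is (1), with noise level $s$, horizon $s(T)$ and error $e^{-t/2}v$.

For CLD write $U=(X,V)$ and $dU=AU\,dt+G\,dW$. Here $A=\begin{pmatrix}0&1\\-1&-2\end{pmatrix}$ and $G=(0,2)^\top$ act on each of the $d$ coordinate pairs, and $A+A^\top+GG^\top=0$. Put

$$g=e^{tA}(1,0)^\top=e^{-t}(1+t,-t)^\top,\qquad c=\frac g{|g|^2},\qquad s=\frac1{|g|^2}-1=\frac{e^{2t}}{1+2t+2t^2}-1 .$$

Let $b=-te^t/(1+2t+2t^2)$ be the second entry of $c$. Differentiation gives $\dot s=4b^2$ and $\dot c=Ac+4b^2g$.

The standard Gaussian is stationary for the forward SDE. Hence, given $X_0$, the vector $U_t$ has law $\mathcal N(gX_0,I-gg^\top)$. It follows that $\xi=c^\top U_t$ has density $p_s$, and that the component of $U_t$ orthogonal to $g$ is an independent standard Gaussian. The score of $U_t$ is therefore $c\,\nabla\log p_s(\xi)-(U-g\xi)$, and the reverse SDE reads

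$$dU=\Big(-AU+GG^\top\big[c\,\nabla\log p_s(\xi)-U+g\xi+(0,v)^\top\big]\Big)d\tau+G\,dW.$$

In $d\xi=-\dot c^\top U\,d\tau+c^\top dU$, the terms linear in $U$ add up to

$$-c^\top(A^\top+A+GG^\top)U-4b^2g^\top U+4b^2|g|^2\xi=0 .$$

What remains is

$$d\xi=4b^2\big(\nabla\log p_s(\xi)+v/b\big)d\tau+2b\,dW .$$

At $t=0$ we have $\xi=X$. After a change of time this is again (1), with horizon $s(T)$ and error $v/b$. As $t\to0$ we have $|b|\sim t$ and $s\sim4t^3/3$. So $|b|/s^{1/3}$ is bounded above and below on $(0,T]$.

A Brownian error $v'$ is realized by the CLD error $b\,v'(\xi,s)$, which gives the first inclusion. For the second, $v/b$ may depend on all of $U$. We replace it by its conditional expectation given $\xi$, which obeys the same bound. By A.4 and uniqueness in law, this preserves the marginals at all positive noise levels, and hence the sample law. ∎

#### Lemma 2

*Proof.* Fix $x$ and drop it from the notation. We split the integral defining $f_t$ at radius $r$, as in the prior mass bounds of Bayesian statistics (Ghosal et al., 2000):

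$$e^{-H(r)-r^2/2t}\le e^{-f_t}\le e^{-H(r)}+e^{-r^2/2t}.$$

Since $H$ is nonincreasing and vanishes on $[D,\infty)$, the set $\{r>0:2tH(r)>r^2\}$ is an initial segment of $(0,D)$. Let $r_t$ be its length.

For $r<r_t$ the right inequality gives $\rho_t^2\ge r^2-2t\log2$. For $M\ge1$ and $r>r_{Mt}$ the left inequality gives $\rho_t^2\le(1+1/M)r^2$. Hence

$$r_t-\sqrt{2t}\le\rho_t\le(1+1/M)\,r_{Mt}.$$

By Tonelli's theorem,

$$
\int_0^T\frac{r_{Mt}}{t^{1+\gamma}}\,dt=
\begin{cases}\displaystyle\int_0^D\log_+\frac{2MTH(r)}{r^2}\,dr,&\gamma=0,\\[2ex]
\displaystyle\frac1\gamma\int_0^D\Big[\Big(\frac{2MH(r)}{r^2}\Big)^\gamma-T^{-\gamma}\Big]_+dr,&\gamma>0.\end{cases}
$$

For $\gamma>0$ take $M=1$. For $\gamma=0$ the right side differs from $\Lambda_0$ by at most $D\log M+\int_0^D|\log(2T/r^2)|\,dr$. Take $M=1$ for the lower bound and, if $\Lambda_0<\infty$, take $M=2+\Lambda_0$ for the upper bound. ∎

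#### Lemma 3

*Proof.* Below the level $\delta$ the reverse SDE is exact. Given $X_\delta$, the sample therefore has density $\ell_\delta(\cdot,X_\delta)$ with respect to $\mu$, and $h(x)=\mathbb E_Q\ell_\delta(x,X_\delta)$. By A.1, $X_\delta$ has all exponential moments under $Q$. So (10) and dominated convergence show that this function is continuous.

Restrict the path laws to $t\in[\delta,T]$. Then $dP^x/dP=\ell_\delta(x,X_\delta)$, so $h(x)=\mathbb E_{P^x}[dQ/dP]$. By the Girsanov theorem,

$$\frac{dQ}{dP}=\exp\Big(\int v\cdot(dY-\nabla\log p_t\,d\tau)-\frac12\int|v|^2d\tau\Big).$$

The density $dQ^x/dP^x$ is the same expression with $(x-Y)/t=\nabla\log p_t+u_t$ in place of $\nabla\log p_t$. Hence $dQ/dP=(dQ^x/dP^x)\exp\int v\cdot u_t\,d\tau$, which gives (3). ∎

#### Lemma 4

*Proof.* All path laws are restricted to $t\in[\delta,T]$, where $u$ and $S_\delta$ are bounded.

**Step 1: tilting.** Fix a sign and let $dR\propto e^{\pm\lambda S_\delta}dQ^x$. With $k^2=2KL(R|Q^x)$ we have

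$$\log\mathbb E_{Q^x}e^{\pm\lambda S_\delta}=\pm\lambda\mathbb E_RS_\delta-k^2/2. \tag{15}$$

From now on $\mathbb E$ denotes expectation under $R$. By A.2 there is an adapted $a$ such that, under $R$,

$$dY=\Big(\frac{x-Y}t+a\Big)d\tau+dW,\qquad k^2=2K_0+\mathbb E\int_\delta^T|a-v|^2dt.$$

Here $K_0$ is the divergence of the law of $X_T$ from $\mathcal N(x,TI_d)$. Adding $2\mathbb E\log(dQ^x/dP^x)=\mathbb E\int(2v\cdot a-|v|^2)\,dt$ gives

$$\kappa^2:=2KL(R|P^x)=2K_0+\mathbb E\int_\delta^T|a|^2dt .$$

By the triangle inequality, $\kappa\le k+\varepsilon\omega$. Data processing and A.3 give

$$|\mathbb EX_t-x|\le\kappa\sqrt t,\qquad\mathbb E|X_t-x|\le(\sqrt d+\kappa)\sqrt t. \tag{16}$$

It suffices to prove

$$\alpha J_\delta(x)-C_0-12\omega\kappa\le\mathbb ES_\delta\le J(x)+4\omega\kappa. \tag{17}$$

Indeed, insert (17) and $\kappa\le k+\varepsilon\omega$ into (15). The inequalities $4\lambda\omega k-k^2/2\le8\lambda^2\omega^2$ and $12\lambda\omega k-k^2/2\le72\lambda^2\omega^2$ then give (4) and (5).

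**Step 2: the upper bound in (17).** Under $R$ the drift of $Y$ is $\nabla\log p_t+u+a$. By (7), the drift of $\log\ell_t(x,X_t)$ is therefore

$$u\cdot(u+a)-\tfrac12|u|^2=\tfrac12\big(|u+a|^2-|a|^2\big).$$

Its martingale part has mean zero because $u$ is bounded. Moreover $K_0+\mathbb E\log\ell_T(x,X_T)\ge0$, since this is the divergence of the law of $X_T$ from $p_T$. Using (10), (9) and (16), we obtain for $t\ge\delta$

$$
\mathbb E\int_t^T|u+a|^2ds\le2\,\mathbb E\log\ell_t(x,X_t)+\kappa^2\le2f_t(x)+2\kappa\sqrt{2f_t(x)}+\kappa^2=\big(\sqrt{2f_t(x)}+\kappa\big)^2 .
$$

Put $\psi(t)^2=\mathbb E|u_t(X_t)|^2$ for $t\ge\delta$ and $\psi(t)=0$ for $t<\delta$, and let $\Psi(t)=\int_t^T\psi^2$. By the triangle inequality,

$$\sqrt{\Psi(t)}\le\sqrt{2f_t(x)}+2\kappa .$$

This also holds for $t<\delta$, because $f_t(x)$ is nonincreasing in $t$. Therefore

$$I:=\int_0^Tt^{-\gamma-1/2}\sqrt{\Psi(t)}\,dt\le J(x)+4\omega\kappa .$$

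It remains to show $\mathbb ES_\delta\le I$. This is a weighted form of Copson's inequality (see Hardy et al., 1952, Chapter IX), which we prove directly. Restrict all integrals to $\{\Psi>0\}$, outside of which $\psi=0$ almost everywhere. We have $\int_s^T\psi^2\Psi^{-1/2}dt=2\sqrt{\Psi(s)}$ and $t^{1/2-\gamma}=\frac\alpha2\int_0^ts^{-\gamma-1/2}ds$. Tonelli's theorem gives $\int t^{1/2-\gamma}\psi^2\Psi^{-1/2}dt=\alpha I$. By the Cauchy–Schwarz inequality,

$$\mathbb ES_\delta\le\int_0^Tt^{-\gamma}\psi\,dt\le\sqrt{\alpha I\cdot I}\le I.$$

**Step 3: the lower bound in (17).** Let $\Phi(y,t)=\sqrt{2tf_t(y)+td}$. This function is smooth and $\Phi\ge\sqrt{td}$. Since $\Phi\nabla\Phi=t\nabla f_t$, estimate (9) gives $|\nabla\Phi|\le1$. Substituting $f_t=\Phi^2/(2t)-d/2$ into (8) yields

$$\partial_t\Phi=\tfrac12\Delta\Phi+\frac\Phi{2t}\big(1-|\nabla\Phi|^2\big)+\frac{|\nabla\Phi|^2-d}{2\Phi}.$$

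We have $\Phi|\nabla\Phi|^2/t\le|\nabla f_t|$ and $d/\Phi\le\sqrt{d/t}$. Hence

$$\big(-\partial_t+\tfrac12\Delta\big)\big(2t^{-\gamma}\Phi\big)\le t^{-\gamma}\Big(-\frac{\alpha\Phi}t+|\nabla f_t|+\sqrt{d/t}\Big).$$

Apply Itô's formula to $2t^{-\gamma}\Phi(X_t,t)$ from the level $t_0$ down to $\delta$, and drop the nonnegative final value:

$$
0\le2t_0^{-\gamma}\,\mathbb E\Phi(X_{t_0},t_0)+\mathbb E\int_\delta^{t_0}t^{-\gamma}\Big(-\frac{\alpha\Phi}t+|\nabla f_t|+\sqrt{\frac dt}+\frac{2|X_t-x|}t+2|a|\Big)dt .
$$

Now use $|\nabla f_t(y)|\le|u_t(y)|+|y-x|/t$ and $\Phi(y,t)\ge\rho_t(x)-|y-x|$. This gives

$$
\mathbb ES_\delta\ge\alpha\int_\delta^{t_0}\frac{\rho_t(x)}{t^{1+\gamma}}dt-2t_0^{-\gamma}\,\mathbb E\Phi(X_{t_0},t_0)-\int_\delta^{t_0}t^{-\gamma}\Big(\frac{4\,\mathbb E|X_t-x|}t+\sqrt{\frac dt}+2\,\mathbb E|a|\Big)dt .
$$

Let $\omega_0=t_0^{\alpha/2}/\alpha\le\omega$. We bound the three terms in turn.

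- Since $\rho_t(x)\le D$, the first is at least $\alpha J_\delta(x)-D\int_{t_0}^Tt^{-1-\gamma}dt$.
- We have $\Phi(y,t_0)\le D+\sqrt{t_0d}+|y-x|$. By (16), the second is at most $2Dt_0^{-\gamma}+\omega_0(4\sqrt d+2\kappa)$.
- By (16) and the Cauchy–Schwarz inequality, the third is at most $\omega_0\big(8(\sqrt d+\kappa)+2\sqrt d+2\kappa\big)$.

The last two add up to $2Dt_0^{-\gamma}+14\omega_0\sqrt d+12\omega_0\kappa$. Because $t_0d\le D^2$, this is at most $16D/(\alpha t_0^\gamma)+12\omega\kappa$. This proves (17). ∎

In Step 2, the energy of $u$ down to the level $t$ is limited by the information gained about $x$, which is at most about $f_t(x)$. In Step 3, the smoothed distance $\Phi$ has a downward drift of order $\rho_t/t$ and must stay positive. Only a sufficiently large $|u_t|$ can compensate for this.

#### Lemma 5

*Proof.* Let $q$ be the density of $\mu_{\text{prior}}$ and $g=q/p_T$. Changing the prior multiplies the path laws $P$ and $Q$ by $g(X_T)$.

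(i) The only change in the proof of Theorem 1(i) is that now $\mathbb E\pi_T=\mu'(A)$.

(ii) We have $|\log g(y)|\le C(1+|y|^2)$. By (10), $g(y)\varphi_T(y-x)=q(y)\ell_T(x,y)\le q(y)e^{C(1+|y|)}$. Hence, for some $\eta>0$ and uniformly in $x\in\mathcal M$,

$$\mathbb E_{Q^x}g(X_T)^{1+\eta}\le C,\qquad\mathbb E_{Q^x}\log g(X_T)\ge-C.$$

The proof of Lemma 3 now gives the continuous version $h(x)=\mathbb E_{Q^x}[g(X_T)\exp\int_\delta^Tv\cdot u_t\,dt]$.

Bound $\mathbb E_{Q^x}[g(X_T)e^{\pm\varepsilon S_\delta}]$ from above by Hölder's inequality and Lemma 4 with $\lambda=\varepsilon(1+1/\eta)$. Bound it from below by Jensen's inequality and $\alpha J_\delta-C\le\mathbb E_{Q^x}S_\delta\le J+C$, which also follows from Lemma 4. For both signs this gives

$$\alpha\varepsilon J_\delta(x)-C\le\pm\log\mathbb E_{Q^x}\big[g(X_T)e^{\pm\varepsilon S_\delta}\big]\le\varepsilon J(x)+C.$$

The proofs of Theorems 2 and 3 use Lemma 4 only through these estimates, and (6) holds for any prior. ∎
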